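# A Short Proof that the Horn Box Fragments of K, T, K4, and S4 Are P-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Bresolin, Muñoz-Velasco, and Sciavicco: in each of the unimodal logics **K**, **T**, **K4**, and **S4**, satisfiability of conjunctions of diamond-free Horn clauses is P-complete. We translate the input into one propositional Horn formula of quadratic size, and we verify the translation for the four logics at once. The verification also yields their small-model theorem, with the bound for **S4** lowered to two worlds, and a quadratic-time decision procedure. The known NLogSpace-completeness of the four diamond-free core fragments follows from the same translation.

## 1. Introduction

Satisfiability is PSpace-complete for the modal logic **K** and for its reflexive (**T**), transitive (**K4**), and reflexive and transitive (**S4**) extensions [Lad77]. Since Horn clauses make propositional reasoning tractable, several authors have studied their modal counterparts [FP87, CL94, Ngu04]. For these four logics, however, the Horn restriction alone leaves the problem PSpace-complete [CL94].

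Bresolin, Muñoz-Velasco, and Sciavicco [BMS18] compared the expressive power of several smaller fragments, and singled out the *Horn box* fragment, which has no diamonds. Their main complexity theorem states that its satisfiability problem is P-complete in all four logics [BMS18, Theorem 4.4]. The proof has two stages. The first is a small-model theorem, obtained by collapsing a model to a path and, in the transitive cases, taking a quotient of that path. The second turns small models into a polynomial-time test, and is carried out in two ways. One relies on Nguyen's least-model construction [Ngu00] and on an algorithm for the description logic Horn-CPDL$_{reg}$. The other is a cubic-time algorithm with four saturation procedures and a procedure that retracts worlds after a failure; its verification takes six lemmas.

In this paper, we replace both stages with a single reduction to propositional Horn satisfiability, verified in two lemmas. The reduction has a variable for each statement "$\Box^k\psi$ holds at the initial world", where $\psi$ is a subformula of the input or a constant. Three observations make the proof short.

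1. The statement "$\Box^k\bot$ holds" can be a Horn variable like the others. No search over the length of the model is then needed.
2. Reflexivity and transitivity become implications between consecutive values of $k$. The rule for $\Box$ is then the same in all four logics.
3. A path can be closed with a loop at the first place where two consecutive labels agree. No quotient is needed, and the small-model theorem becomes a by-product of the reduction.

Several ingredients come from earlier work. Grouping the worlds reached in exactly $k$ steps is the idea of [BMS18, Lemma 4.1]. Counting along a growing chain of formula sets is a standard argument for transitive logics, also used in [BMS18, Theorem 4.3]. The closest reduction is that of Artale, Kontchakov, Ryzhikov, and Zakharyaschev [AKRZ13, Theorem 4]. They encode a Horn box fragment of temporal logic over the fixed frame $(\mathbb Z,<)$ by time-indexed Horn clauses, after establishing the shape of its canonical models. Indexing by modal depth appears in [AGHR00], and reducing a logic to **K** by adding instances of its axioms appears in [Kra01]. Our contribution is the combination above, whose proof assumes no result about modal logic.

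We also recover the NLogSpace-completeness of the core box fragments, which is due to [BMS18] for **K** and to Wałęga [Wał19] for the other three logics. We do not revisit the results of [BMS18] on expressive power.

Section 2 fixes the notation, Section 3 contains the reduction and its consequences, and Section 4 concludes.

## 2. Syntax and Semantics

We use one modality and a countable set $\mathcal P$ of propositional letters. A *model* is a triple $M=(W,R,V)$ with $W\neq\emptyset$, $R\subseteq W\times W$, and $V:W\to2^{\mathcal P}$. The Boolean connectives have their usual meaning, $M,w\Vdash p$ means $p\in V(w)$, and $M,w\Vdash\Box\psi$ means that $M,v\Vdash\psi$ whenever $wRv$.

Throughout, $\mathbf L\in\{\mathbf K,\mathbf T,\mathbf{K4},\mathbf{S4}\}$. We call **T** and **S4** *reflexive*, and **K4** and **S4** *transitive*. An **L**-*model* is a model whose relation has the corresponding properties. A formula is **L**-*satisfiable* if it holds at some world of an **L**-model.

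The fragments are those of [BMS18]. A *positive literal* is a formula $\Box^m p$ or $\Box^m\top$, where $\Box^m$ stands for a string of $m\ge0$ boxes. A *clause* is a formula

$$\Box^s(\lambda_1\wedge\dots\wedge\lambda_n\to\lambda),\qquad s\ge0,\ n\ge1,$$

in which the premises $\lambda_i$ are positive literals and the conclusion $\lambda$ is a positive literal or $\bot$. An empty list of premises is written as $\top$. In particular, the conjuncts $\lambda$ and $\neg\lambda$ are read as $\top\to\lambda$ and $\lambda\to\bot$. A *Horn box formula* is a conjunction of clauses. It is a *core box formula* if each clause has the form $\Box^s(\lambda_1\to\lambda)$ or $\Box^s(\lambda_1\wedge\lambda_2\to\bot)$. We write $|\varphi|$ for the number of symbols of $\varphi$ and $md(\varphi)$ for its modal depth.

A *path* **L**-*model* has worlds $0,\dots,e$. Its relation consists of the edges $(k,k+1)$ and possibly the loop $(e,e)$, closed under reflexivity if **L** is reflexive and under transitivity if **L** is transitive. Such models are pre-linear in the sense of [BMS18].

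We use the following standard facts. Hardness is with respect to logspace reductions, and running times refer to a random-access machine.

- **(F1)** Propositional Horn satisfiability is P-complete [JL76]. It can be decided in linear time, with a satisfying assignment returned when there is one [DG84].
- **(F2)** Directed reachability, its complement, and 2SAT are NLogSpace-complete [Imm88, Sze88, Pap94]. This is needed only for the core fragments.

## 3. Complexity

In this section we define the reduction and prove its two directions (Lemmas 3.1 and 3.2). We then obtain the small-model theorem (Theorem 3.3) and P-completeness (Theorem 3.4), and we close with the core fragments (Theorem 3.5).

Fix a Horn box formula $\varphi=\varphi_1\wedge\dots\wedge\varphi_l$, and let $b$ be the number of occurrences of $\Box$ in it. Let $\Sigma$ be the least set that contains $\top,\bot,\varphi_1,\dots,\varphi_l$, contains $\psi$ whenever it contains $\Box\psi$, and contains the premises and the conclusion of each of its implications. Every member of $\Sigma$ is a positive literal, a clause, or $\bot$. Put $B=\{\psi\mid\Box\psi\in\Sigma\}$. Then

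$$|B|\le b\qquad\text{and}\qquad md(\varphi)\le b<|\varphi|.$$

Take a propositional variable $[\psi]_k$ for each $\psi\in\Sigma$ and $0\le k\le b+1$. The propositional Horn formula $H_{\mathbf L}(\varphi)$ is the conjunction of the following *rules*, taken in all instances whose variables exist.

- **(H1)** $[\varphi_i]_0$ for $1\le i\le l$, and $\neg[\bot]_0$.
- **(H2)** $[\top]_k$, and $[\bot]_k\to[\psi]_k$.
- **(H3)** $[\chi]_k\wedge[\lambda_1]_k\wedge\dots\wedge[\lambda_n]_k\to[\lambda]_k$, where $\chi=(\lambda_1\wedge\dots\wedge\lambda_n\to\lambda)$.
- **(H4)** $[\Box\psi]_k\to[\psi]_{k+1}$, and $[\psi]_{k+1}\to[\Box\psi]_k$.
- **(H5)** $[\psi]_{k+1}\to[\psi]_k$, if **L** is reflexive.
- **(H6)** $[\psi]_k\to[\psi]_{k+1}$ for $k\ge1$, if **L** is transitive.

Notice that $[\bot]_k$ may be true for $k\ge1$. It says that no world can be reached in exactly $k$ steps.

**Lemma 3.1.** *If $\varphi$ is $\mathbf L$-satisfiable, then $H_{\mathbf L}(\varphi)$ is satisfiable.*

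*Proof.* Let $M,w\Vdash\varphi$, where $M$ is an **L**-model. Put $W_0=\{w\}$, and let $W_{k+1}$ be the set of successors of worlds in $W_k$. Make $[\psi]_k$ true exactly when $\psi$ holds at every world of $W_k$.

Rule (H1) holds by the choice of $w$, and (H2) holds because $[\bot]_k$ is true only if $W_k=\emptyset$. Rule (H3) is modus ponens at each world of $W_k$, and (H4) is the truth condition for $\Box$. Reflexivity gives $W_k\subseteq W_{k+1}$, hence (H5). Transitivity gives $W_{k+1}\subseteq W_k$ for $k\ge1$, hence (H6). ∎

**Lemma 3.2.** *If $H_{\mathbf L}(\varphi)$ is satisfiable, then $\varphi$ holds at world $0$ of a path $\mathbf L$-model with worlds $0,\dots,e$, where $e\le b$. Moreover, $e\le md(\varphi)$ for $\mathbf K$ and $\mathbf T$, and $e\le1$ for $\mathbf{S4}$.*

*Proof.* Fix a satisfying assignment, and put

$$\Gamma_k=\{\psi\in\Sigma\mid[\psi]_k\text{ is true}\},\qquad\Delta_k=\Gamma_k\cap B.$$

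Call an index $k\in\{0,\dots,b\}$ *final* if $\Delta_{k+1}=\Delta_k$ or $\Delta_{k+1}=B$.

*The model.* If **L** is transitive, let $e$ be the least final index. One exists, for otherwise (H6) would give

$$\Delta_1\subsetneq\Delta_2\subsetneq\dots\subsetneq\Delta_{b+1}\subsetneq B,$$

contradicting $|B|\le b$. For **S4** we have $e\le1$, because either $b=0$, or (H5) and (H6) give $\Delta_1=\Delta_2$. If **L** is **K** or **T**, let $e$ be the least index that is final or equal to $md(\varphi)$.

Let $M$ be the path **L**-model on $0,\dots,e$ with $V(k)=\Gamma_k\cap\mathcal P$, in which the optional loop is included exactly when $\Delta_{e+1}=\Delta_e$. No index below $e$ is final, so $\Delta_k\ne B$ for $1\le k\le e$. Hence, by (H2) for these $k$ and by (H1) for $k=0$,

$$\bot\notin\Gamma_k\qquad(0\le k\le e).\tag{1}$$

*Boxes.* Let $\Box\xi\in\Sigma$, and suppose that $k<e$, or that $k=e$ and $e$ is final. We show that

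$$\Box\xi\in\Gamma_k\iff\xi\in\Gamma_j\text{ for all }j\text{ with }kRj.\tag{2}$$

By (H4), the left side is equivalent to $\xi\in\Delta_{k+1}$. It implies the right side because $kRj$ implies $\Delta_{k+1}\subseteq\Delta_j$. Indeed, the two sets are equal for a path edge and for the optional loop. The inclusion follows from (H5) for a pair added by reflexivity, and from (H6) for a pair added by transitivity, where $j>k+1\ge1$.

Conversely, assume the right side. If $k<e$, take $j=k+1$. If $k=e$, then either $\Delta_{e+1}=B$, which contains $\xi$, or $\Delta_{e+1}=\Delta_e$, which contains $\xi$ because of the loop. This proves (2).

*Truth.* Let $\psi\in\Sigma$ and $k\le e$. If $e$ is not final, assume also that $k+md(\psi)\le e$. We prove by induction on $\psi$ that

$$\psi\in\Gamma_k\ \Longrightarrow\ M,k\Vdash\psi,\quad\text{and the converse holds if $\psi$ is a positive literal.}\tag{3}$$

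- For a letter, for $\top$, and for $\bot$, use the definition of $V$, (H2), and (1), respectively.
- For $\psi=\Box\xi$, apply (2) and the induction hypothesis at the successors of $k$. Both are available even when $e$ is not final. In that case $k<e$ and **L** is **K** or **T**, so every successor $j$ satisfies $j\le k+1$, and hence $j+md(\xi)\le e$.
- Let $\psi\in\Gamma_k$ be an implication whose premises hold at $k$. The premises are positive literals, so they belong to $\Gamma_k$ by induction. The conclusion belongs to $\Gamma_k$ by (H3), so it holds at $k$ by induction.

Every $\varphi_i$ belongs to $\Gamma_0$ by (H1), and $e=md(\varphi)$ whenever $e$ is not final. Thus (3) gives $M,0\Vdash\varphi$. ∎

The two lemmas immediately give the small-model theorem [BMS18, Theorem 4.3], with a sharper bound for **S4**.

**Theorem 3.3.** *A Horn box formula $\varphi$ is $\mathbf L$-satisfiable if and only if it is satisfiable in a path $\mathbf L$-model whose number of worlds is at most:*

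1. *$md(\varphi)+1$, for $\mathbf K$ and $\mathbf T$;*
2. *$|\varphi|$, for $\mathbf{K4}$;*
3. *$\min(2,|\varphi|)$, for $\mathbf{S4}$.*

*Proof.* If $\varphi$ is **L**-satisfiable, apply Lemma 3.1 and then Lemma 3.2, recalling that $b+1\le|\varphi|$. The converse is trivial. ∎

The formula $p\wedge\neg\Box p$ shows that one world does not suffice for **S4**. We now come to the main theorem.

**Theorem 3.4.** *For each $\mathbf L\in\{\mathbf K,\mathbf T,\mathbf{K4},\mathbf{S4}\}$, $\mathbf L$-satisfiability of Horn box formulas is P-complete. It can be decided in time $O(|\varphi|^2)$, with a model returned when there is one.*

*Proof.* By Lemmas 3.1 and 3.2, $\varphi$ is **L**-satisfiable if and only if $H_{\mathbf L}(\varphi)$ is satisfiable. Each of the $b+2$ values of $k$ contributes $O(|\varphi|)$ occurrences of variables to this formula. It can be written down in time $O(|\varphi|^2)$, after numbering the distinct members of $\Sigma$ bottom-up. By (F1), it can be solved within the same bound, which also suffices to read off the model of Lemma 3.2.

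A propositional Horn formula is a Horn box formula. It is **L**-satisfiable exactly when it is classically satisfiable, since a single reflexive world is an **L**-model. P-hardness therefore follows from (F1). ∎

For core box formulas, the rules become binary once two groups of variables have been fixed.

**Theorem 3.5** ([BMS18, Wał19])**.** *For each $\mathbf L\in\{\mathbf K,\mathbf T,\mathbf{K4},\mathbf{S4}\}$, $\mathbf L$-satisfiability of core box formulas is NLogSpace-complete.*

*Proof.* For $1\le h\le b+2$, obtain $H^h$ from $H_{\mathbf L}(\varphi)$ by making $[\bot]_k$ false for $k<h$ and true for $k\ge h$, and simplifying. In the proof of Lemma 3.1, $W_k=\emptyset$ implies $W_{k+1}=\emptyset$. Together with Lemma 3.2, this shows that $\varphi$ is **L**-satisfiable if and only if some $H^h$ is satisfiable.

Call $[\psi]_k$ a *clause variable* if $\psi$ is a clause. A rule of $H^h$ whose conclusion is a clause variable either has no premise, or has a single premise that is also a clause variable. View the rules of the second kind as directed edges. Let $X$ be the set of variables reachable from those asserted by rules of the first kind.

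Every satisfying assignment makes all of $X$ true. It remains satisfying if all other clause variables are made false: the rules just considered hold by the definition of $X$, and the remaining rules contain clause variables only as premises. Substitute these values. Since $\varphi$ is a core box formula, each instance of (H3) now has at most two variables, as do all other rules. We have obtained a 2SAT instance equisatisfiable with $H^h$.

The algorithm guesses $h$ and runs an NLogSpace test for 2SAT on this instance, recomputing each input symbol when it is needed. This requires only logarithmic space and tests of membership in $X$. By (F2), either answer to such a test can be guessed and verified in NLogSpace.

For hardness, take a directed graph with edge set $E$ and vertices $s,t$. The core formula $p_s\wedge\neg p_t\wedge\bigwedge_{(u,v)\in E}(p_u\to p_v)$ is satisfiable exactly when $t$ is not reachable from $s$, so (F2) applies. ∎

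## 4. Conclusions

We have shown that one propositional Horn formula decides the satisfiability of a Horn box formula, with the four logics differing only in the presence of (H5) and (H6). The two lemmas that verify this reduction give both the P-completeness theorem and the small-model theorem of [BMS18]. They also lower the running time from cubic to quadratic, and the model size for **S4** from linear to two worlds.

The argument concerns satisfiability at one world, in a language with one modality. It does not address the question, raised in [BMS18], of what happens when clauses are governed by a universal modality.
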